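# Temporal-Difference Learning in Switching Non-Stationary Markov Decision Processes: Exact Conditions and Rates for Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study temporal-difference (TD) learning when a hidden Markov chain switches the environment among finitely many Markov decision processes. Amiri and Magnússon state that, under the Robbins–Monro conditions, TD learning converges almost surely to the value of the averaged environment. We show that both the limit and the convergence can fail, and we prove a sharp replacement. We characterize all deterministic step-size sequences in $[0,1]$, monotone or not, for which TD learning converges in every switching model. In every aperiodic model with nondegenerate noise, an explicit series formed from the step sizes determines the almost sure rate, from above and below, up to constants. We also determine when the averaged value approximates the true limit. The convergence results extend to Q-learning and to contractive stochastic approximation with finite-state Markov noise.

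## 1 Introduction

Reinforcement learning (RL) algorithms estimate long-term rewards from a stream of experience. Their classical guarantees require fixed dynamics and step sizes satisfying the Robbins–Monro conditions
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty. \tag{1}$$
Applications often violate both requirements. A wireless link moves between regimes that the transmitter cannot see, and learning rates are paused, raised and restarted during training.

Amiri and Magnússon [1] model hidden regimes by a Switching Non-Stationary Markov Decision Process (SNS-MDP). Their main result [1, Theorem 2] assumes that the switching chain and the dynamics of each regime are irreducible and aperiodic. It states that, under (1), TD learning converges almost surely to the value of the model obtained by averaging the regimes.

That statement needs two corrections. First, the current state and the current regime both depend on the previous regime, so they are correlated, and this changes the limit. Second, the joint process of states and regimes can be periodic although each ingredient is aperiodic, and then (1) does not ensure convergence.

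We therefore ask exactly which step sizes make TD learning converge, and how fast. Our contributions are the following.

1. For every switching model and every step-size sequence with divergent sum, we bound the almost sure error by two explicit functionals of the step sizes. A matching lower bound holds in each aperiodic model with nondegenerate noise (Theorem 2).
2. We deduce a necessary and sufficient condition on the step sizes for convergence in all switching models (Corollary 1). No monotonicity, smoothness or ergodicity is assumed. Condition (1) is neither necessary nor sufficient.
3. For every ergodic switching chain, we bound the worst-case distance between the true limit and the averaged value from both sides (Theorem 1). No algorithm can learn the averaged value in general (Proposition 1).
4. We extend the convergence results to Q-learning and to general contractive recursions (Theorems 3 and 4).

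## 2 Related Work

Singh, Jaakkola and Jordan [2] identified the limit of TD learning and Q-learning under partial observation: hidden states are weighted by their stationary conditional law given the observation. Kara and Yüksel [3] treat general non-Markovian environments. Our formula (4) is an instance of this known limit.

Several sufficient conditions weaken square summability. For sub-Gaussian martingale noise, the classical one is $\sum_k e^{-c/\alpha_k}<\infty$ for all $c>0$ [4, 5]. Nguyen et al. [6] pair $p$-th moments of the noise with $p$-th power summability. Lauand and Meyn [7] prove convergence with Markov noise for $\alpha_k\propto k^{-\rho}$, $0<\rho<1$.

Almost sure rates are known mainly for regular step sizes. Koval and Schwabe [8] prove a law of the iterated logarithm. For contractive recursions with Markov noise, Qian et al. [9] obtain squared error $o(k^{-\zeta})$ for $\zeta<3\rho/2-1$ and $2/3<\rho<1$. Liu, Xie and Zhang [10] give further upper bounds.

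The work closest to ours gives necessary and sufficient conditions on the *realized noise sequence*. It builds on Kushner and Clark [11] and includes [12, 13] and, for prescribed rates, [14]. Our Lemma 1 is a reduction of this type. What remains is to decide, from the step sizes alone, whether Markov noise meets such a condition.

For that step we borrow the block-series method of Prokhorov's strong law, developed for linear recursions with independent noise in [15]. We also adapt Montgomery-Smith's two-sided estimate for Rademacher sums [16], and our functional $W_j$ is a dual form of his $K$-functional. The main new estimate is the lower bound for Markov chains with arbitrary nonnegative weights (Lemma 3). To our knowledge, the resulting criterion for irregular step sizes is new even for stationary MDPs.

## 3 Notation

Value vectors and tables are bold. Unless stated otherwise, $\|\cdot\|$ is the maximum norm. We write $\mathbb 1\{\cdot\}$ for an indicator and $\nu(f)=\sum_z\nu(z)f(z)$. The letter $J$ always denotes an interval of integers. The minimum or infimum of an empty set is $\infty$, and $e^{-\infty}=0$. Constants $C$ may change from line to line and never depend on the step sizes.

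## 4 Switching Non-Stationary Markov Decision Process

**Definition 1 ([1]).** An SNS-MDP consists of finite sets $\mathcal S,\mathcal A,\mathcal E$, kernels $p_e(s'|s,a)$, rewards $r_e(s,a)$, a kernel $q(e'|e)$ and a discount $\gamma\in[0,1)$. At time $k$ the agent sees $S_k$, chooses $A_k$ and receives $R_k=r_{E_k}(S_k,A_k)$. Then $S_{k+1}\sim p_{E_k}(\cdot|S_k,A_k)$ and $E_{k+1}\sim q(\cdot|E_k)$ are drawn independently. The regime $E_k$ is hidden. With one action, the model is a switching Markov reward process (SNS-MRP), with transition matrices $\mathbf P_e$.

The following hypothesis is used in [1]. Our convergence bounds do not need it, and our counterexamples to [1] satisfy it.

**Assumption 1.** The kernel $q$ and every $\mathbf P_e$ are irreducible and aperiodic.

For irreducible $q$ with stationary law $\pi$, define
$$\mathbf v^{\rm SNS}(s)=\sum_e\pi(e)\,\mathbb E\Big[\sum_k\gamma^kR_k\,\Big|\,S_0=s,E_0=e\Big], \tag{2}$$
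$$\bar{\mathbf v}=\Big(\mathbf I-\gamma\sum_e\pi(e)\mathbf P_e\Big)^{-1}\sum_e\pi(e)\mathbf r_e. \tag{3}$$
Theorems 1 and 2 of [1] assert that these vectors coincide and are the limit of TD learning.

The pair $Y_k=(S_k,E_k)$ is a finite Markov chain, so it eventually enters a closed communicating class. Fix such a class $\mathcal C$. Let $\Omega_{\mathcal C}$ be the event of entering it, $\tau$ its period and $d$ its stationary law. On $\mathcal S_{\mathcal C}=\{s:d(s)>0\}$ put
$$\mathbf P^\star(s,s')=\sum_e d(e|s)p_e(s'|s),\quad \mathbf r^\star(s)=\sum_e d(e|s)r_e(s),\quad \mathbf v^\star=(\mathbf I-\gamma\mathbf P^\star)^{-1}\mathbf r^\star. \tag{4}$$
On $\Omega_{\mathcal C}$ all other states are visited finitely often, so errors are measured on $\mathcal S_{\mathcal C}$.

Suppose that Assumption 1 holds and $q(e|e)>0$ for some $e$. Every closed class contains a pair $(s,e)$. By staying in regime $e$, the chain can reach any $(s',e)$ at all large times. In this case the class is therefore unique, $\tau=1$ and $\mathcal S_{\mathcal C}=\mathcal S$.

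### 4.1 Impossibility of Learning the Averaged Value

Changing the algorithm cannot restore the limit stated in [1].

**Proposition 1.** For each $\gamma\in(0,1)$ there is an SNS-MRP satisfying Assumption 1 in which, at every state,
$$\mathbf v^\star=0,\qquad \mathbf v^{\rm SNS}=\frac{2}{3-2\gamma},\qquad \bar{\mathbf v}=\frac{2}{3-3\gamma}.$$
No estimator based on one observed trajectory is consistent for $\bar{\mathbf v}$ in all models satisfying Assumption 1, even when $E_0\sim\pi$. The same holds for $\mathbf v^{\rm SNS}$.

*Proof.* Take $\mathcal S=\{1,2,3\}$ and $\mathcal E=\{(i,l)\in\mathcal S^2:i\ne l\}$. Let $q((l,m)|(i,l))=1/2$ for $m\ne l$, so that $\pi$ is uniform. In regime $(i,l)$, state $i$ moves to $l$, and each other state moves to a uniform state. The reward is $\mathbb 1\{s\ne i\}$. Assumption 1 holds.

Call $(s,(i,l))$ locked if $s=i$. A locked pair stays locked, and an unlocked pair becomes locked with probability $1/3$ at each step. Thus $\mathbf v^\star=0$. If $E_0\sim\pi$, then $\mathbb ER_k=(2/3)^{k+1}$, which gives $\mathbf v^{\rm SNS}$. The averaged reward is $2/3$, which gives $\bar{\mathbf v}$.

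Now keep the dynamics and set all rewards to zero, so that all three vectors vanish. The start is locked with probability $1/3$, and on that event the observations have the same law in both models. No estimator can be consistent in both. ∎

## 5 Policy Evaluation in SNS-MDPs

A *schedule* is a deterministic sequence $\alpha_k\in[0,1]$. TD learning updates
$$\mathbf v_{k+1}(S_k)=\mathbf v_k(S_k)+\alpha_k\big(R_k+\gamma\mathbf v_k(S_{k+1})-\mathbf v_k(S_k)\big) \tag{5}$$
and leaves the other entries unchanged.

We first compare its fixed point (4) with the averaged value. Measure the memory of the switching chain by
$$H^2=\max_e\Big(1-\sum_{e'}\sqrt{q(e'|e)\pi(e')}\Big),\qquad \chi=\frac{H^2}{1-\gamma+\gamma H^2}.$$

**Theorem 1.** Fix $\gamma$ and an irreducible aperiodic $q$. Taking the supremum over all SNS-MRPs with these parameters and rewards in $[0,1]$, and over their closed classes,
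$$\chi\le\sup\,(1-\gamma)\|\mathbf v^\star-\bar{\mathbf v}\|\le\sqrt{2\chi}.$$
The lower bound holds already for strictly positive matrices $\mathbf P_e$. The upper bound also holds with $\mathbf v^{\rm SNS}$ in place of $\mathbf v^\star$.

*Proof.* See Section 9.

Thus the limit in [1] is correct for all models with switching chain $q$ exactly when $H=0$, that is, when the regimes are independent over time. It is accurate to $o(1/(1-\gamma))$ in all such models exactly when $H^2=o(1-\gamma)$.

We now turn to convergence. Suppose that $\sum_k\alpha_k=\infty$, put $t_k=\sum_{i<k}\alpha_i$, and divide time into blocks
$$I_j=\{k:\lfloor t_k\rfloor=j\}.$$
Each block is a nonempty finite interval, and its mass $T_j=\sum_{k\in I_j}\alpha_k$ lies in $(0,2)$. Define
$$W_j(x)=\min\Big\{\sum_{k\in I_j}u_k^2:\ u_k\in[0,1],\ \sum_{k\in I_j}\alpha_ku_k\ge x\Big\},$$
$$b_j(\tau)=\max_{r}\max_{J\subseteq I_j}\Big|\sum_{k\in J}\alpha_k\Big(\mathbb 1\{k\equiv r \bmod \tau\}-\frac1\tau\Big)\Big|.$$
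The first quantity is the least energy of a bounded disturbance that moves the iterate by $x$ within a block. The second measures how unevenly the step sizes are spread over residue classes. Note that $b_j(1)=0$.

A *rate* is a bounded positive sequence $(\varepsilon_j)$ with $\varepsilon_{j+1}/\varepsilon_j\to1$. For each rate set
$$\Theta=\inf\Big\{c>0:\sum_je^{-W_j(c\varepsilon_j)}<\infty\Big\},\qquad B_\tau=\limsup_j\frac{b_j(\tau)}{\varepsilon_j},\qquad \Lambda=\limsup_k\frac{\|\mathbf v_k-\mathbf v^\star\|}{\varepsilon_{\lfloor t_k\rfloor}}.$$
The numbers $\Theta,B_\tau\in[0,\infty]$ are deterministic and involve no transition probabilities or rewards.

**Definition 2.** Let $\delta(s,e,s')=r_e(s)+\gamma\mathbf v^\star(s')-\mathbf v^\star(s)$. The class $\mathcal C$ is *noisy* if there are a state $s$ and a closed path $(s_i,e_i)_{i=0}^m$ of positive probability in $\mathcal C$ such that
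$$\sum_{i<m}\mathbb 1\{s_i=s\}\,\delta(s_i,e_i,s_{i+1})\ne0.$$

If $|\mathcal E|=1$, or if all kernels are positive, every transition out of $s$ extends to a closed path that visits $s$ once. In these cases the class is noisy unless $\delta$ vanishes on every possible transition.

**Theorem 2.** Consider any SNS-MRP, any closed class $\mathcal C$ of period $\tau$, and any $\mathbf v_0$. There is a constant $C$, depending only on these, such that the following hold for every initial law, every schedule with $\sum_k\alpha_k=\infty$, and every rate.

(a) Almost surely on $\Omega_{\mathcal C}$, we have $\Lambda\le C(\Theta+B_\tau)$.

(b) If $\mathcal C$ is aperiodic and noisy, then almost surely on $\Omega_{\mathcal C}$,
$$\Theta/C\le\Lambda\le C\,\Theta.$$

(c) The term $B_\tau$ is needed. For each $\tau\ge2$ there is a model satisfying Assumption 1 whose joint chain is irreducible with period $\tau$, and in which $\mathbf v^\star=\bar{\mathbf v}=\mathbf v^{\rm SNS}=0$. In that model, for fixed $S_0$ and $E_0\sim\pi$, we have $\Lambda\ge B_\tau/(6\tau^3)$ with probability at least $1/\tau$.

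*Proof.* See Section 10.

By (b), a schedule achieves a given rate in one noisy aperiodic model if and only if it achieves that rate in all of them.

For plain convergence the criterion simplifies. Let $N_j(c)$ be the smallest number of steps in $I_j$ whose sizes sum to at least $c$.

**Corollary 1.** TD learning converges almost surely to $\mathbf v^\star$ in every SNS-MRP, from every initial condition, if and only if

- **(C1)** $\sum_k\alpha_k=\infty$;
- **(C2)** $\sum_j e^{-cN_j(c)}<\infty$ for every $c>0$;
- **(C3)** $b_j(\tau)\to0$ for every $\tau\ge2$.

The criterion is unchanged if only models satisfying Assumption 1 are considered. On an aperiodic class, (C1) and (C2) suffice. If that class is noisy, (C1) holds and (C2) fails, then convergence to $\mathbf v^\star$ has probability zero on $\Omega_{\mathcal C}$.

*Proof.* See Section 11.

Write $\sigma_j^2=\sum_{k\in I_j}\alpha_k^2$. By Cauchy–Schwarz, $N_j(c)\ge c^2/\sigma_j^2$, so $e^{-cN_j(c)}\le\sigma_j^2/c^3$. Hence (1) implies (C2). In particular, the conclusion of [1, Theorem 2] is recovered for independent regimes. However, (1) does not imply (C3).

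**Proposition 2.** In the model of Theorem 2(c) with $\tau=2$, there is a positive schedule satisfying (1) for which $\mathbf v_k$ almost surely has no limit.

*Proof.* See Section 12.

## 6 Q-learning in SNS-MDPs

Let actions be drawn from a fixed policy with $\mu(a|s)>0$ for all $s,a$. Define $\mathcal C$, $\tau$ and $d$ from the resulting chain $Y_k$. Q-learning updates the visited entry by
$$\mathbf Q_{k+1}(S_k,A_k)=(1-\alpha_k)\mathbf Q_k(S_k,A_k)+\alpha_k\big(R_k+\gamma\max_a\mathbf Q_k(S_{k+1},a)\big).$$
Let $\mathbf Q^\star$ be the optimal Q-table of the MDP on $\mathcal S_{\mathcal C}$ with kernel $\sum_ed(e|s)p_e(s'|s,a)$ and reward $\sum_ed(e|s)r_e(s,a)$. Noisy classes are defined as before, with state–action pairs in place of states and
$$\delta=r_e(s,a)+\gamma\max_{a'}\mathbf Q^\star(s',a')-\mathbf Q^\star(s,a).$$

**Theorem 3.** Theorem 2 and Corollary 1 hold for Q-learning with limit $\mathbf Q^\star$. If each pair instead uses $\alpha_n$ at its $n$-th visit, $n=0,1,\dots$, then (C1)–(C3) remain necessary and sufficient for almost sure convergence to $\mathbf Q^\star$ in every SNS-MDP.

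*Proof.* See Section 13.

Both algorithms have the form
$$x_{k+1}=x_k+\alpha_kF(x_k,Z_k), \tag{6}$$
where $Z_k$ is an irreducible chain on a finite set $\mathcal Z$, with kernel $K$, stationary law $\nu$ and period $\tau$. Put $\bar F=\sum_z\nu(z)F(\cdot,z)$.

**Assumption 2.** In some norm on $\mathbb R^n$, every $F(\cdot,z)$ is $L$-Lipschitz. There are $\kappa,\bar\alpha>0$ such that $x\mapsto x+\alpha\bar F(x)$ is $(1-\kappa\alpha)$-Lipschitz for $0\le\alpha\le\bar\alpha$. We write $x^\star$ for the unique zero of $\bar F$.

This covers affine recursions with a Hurwitz mean matrix, by the usual Lyapunov norm.

**Theorem 4.** Suppose that Assumption 2, (C1) and (C2) hold, and that $b_j(\tau)\to0$. Then $x_k\to x^\star$ almost surely, from any starting time and state. With $\Lambda$ defined from $\|x_k-x^\star\|$, every rate satisfies $\Lambda\le C(\Theta+B_\tau)$ almost surely.

If $\tau=1$ and $F(x^\star,\cdot)$ has nonzero sum along some closed path of $Z$, then Assumption 2 and (C1) alone give $\Lambda\ge\Theta/C$ almost surely.

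*Proof.* See Section 13.

## 7 Examples

Consider any noisy aperiodic model. In each example only large $j$ matters.

**Polynomial schedules.** Let $\alpha_k=(k+1)^{-\rho}$ with $0<\rho<1$. The steps in $I_j$ are asymptotically equal to the first one, $a_j$, and $\sigma_j^2\sim a_j$. For $x\le1/2$ the unconstrained minimizer $u_k=x\alpha_k/\sigma_j^2$ is feasible, so $W_j(x)=x^2/\sigma_j^2$. The rate $\varepsilon_j=\sqrt{a_j\log j}$ gives $\Theta=1$. The error therefore has exact upper order $\sqrt{k^{-\rho}\log k}$, the familiar iterated-logarithm scale.

**Restarts.** Let block $j$ begin with $m_j$ steps of size $a_j$, where $m_ja_j\le1$. Fill it to mass one with small steps whose squares sum to at most $e^{-2j}$. Suppose that
$$\varepsilon_j=a_j\min\{m_j,\sqrt{m_j\log j}\}$$
is a rate. Taking $u_k=\min\{1,\sqrt{\log j/m_j}\}$ on the first $m_j$ steps shows that $W_j(\varepsilon_j)\le\log j$. Conversely, for $c>1$, any $u$ of energy at most $c\log j$ satisfies
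$$\sum_k\alpha_ku_k\le\sqrt c\,\varepsilon_j+e^{-j}\sqrt{c\log j}<c\varepsilon_j.$$
So $W_j(c\varepsilon_j)>c\log j$. Hence $\Theta=1$, and $\varepsilon_j$ is the exact upper order of the error.

With $m_j=1$ and $a_j=1/\log\log j$, TD learning converges although $\sum_ke^{-c/\alpha_k}=\infty$ for every $c$. This schedule meets none of the sufficient conditions on step sizes listed in Section 2.

The block variances do not decide convergence either. Compare
$$(m_j,a_j)=\big(1,(\log j)^{-1/2}\big)\qquad\text{and}\qquad(m_j,a_j)=\big(\lceil\log j\rceil,1/\lceil\log j\rceil\big).$$
Both have $\sigma_j^2\sim1/\log j$. With the first schedule, TD learning converges to $\mathbf v^\star$ with probability one. With the second, whose largest steps are much smaller, it does so with probability zero.

## 8 Conclusion

We characterized the deterministic schedules for which TD learning and Q-learning converge under hidden Markov switching. In noisy aperiodic models we determined their almost sure rates up to constants. We also showed when the averaged environment describes the limit.

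The constants are not optimized, and for periodic classes our lower bound concerns the worst model rather than each model. Rates that are geometric in $t_k$, which arise for harmonic schedules, fall outside our definition. Behavior policies that depend on the iterates are not treated.

## 9 Proof of Theorem 1

For probability vectors let $\operatorname{aff}(P,P')=\sum_i\sqrt{P(i)P'(i)}$. We use the standard bounds $1-\operatorname{aff}\le\mathrm{TV}\le\sqrt{2(1-\operatorname{aff})}$. With $\varrho=1-H^2$, summing geometric series gives
$$(1-\gamma)\sum_{k\ge0}\gamma^k(1-\varrho^{k+1})=\chi. \tag{7}$$

**Upper bound.** Stationarity gives
$$d(e'|s')=\sum_e\omega(e|s')q(e'|e),\qquad \omega(e|s')=\frac{\sum_sd(s,e)p_e(s'|s)}{d(s')}. \tag{8}$$
So $d(\cdot|s')$ is a mixture of rows of $q$. By concavity, its affinity with $\pi$ is at least $\varrho$.

The value $\mathbf v^\star(s)$ is the expected return when each $E_i$ is drawn afresh from $d(\cdot|S_i)$. The value $\bar{\mathbf v}(s)$ is the expected return when it is drawn afresh from $\pi$. The state kernels are the same in both processes. Summing out the last variable repeatedly shows that the two laws of $(E_0,S_1,\dots,S_k,E_k)$ have affinity at least $\varrho^{k+1}$.

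The expected rewards at time $k$ therefore differ by at most $\sqrt{2(1-\varrho^{k+1})}$. Jensen's inequality and (7) give the bound. The argument also applies to $\mathbf v^{\rm SNS}$, where each regime is drawn from $\pi$ or from a row of $q$.

**Lower bound.** Let $e_0$ attain the maximum defining $H$, and put $q_0=q(\cdot|e_0)$. Fix $n$ and a small $\zeta>0$. The states are a hub $o$ and all words $w$ over $\mathcal E$ of length at most $n$.

In regime $e$, a word $w$ moves to $we$ if $|w|<n$, and to $o$ otherwise. In regime $e_0$, the hub moves to each word $w$ with probability $\zeta^{n+1-|w|}$ and otherwise stays. In the other regimes it stays. Finally, mix every kernel with the uniform law, with weight $\zeta^{n+2}$, to make it positive. The rewards are
$$r_e(o)=0,\qquad r_e(w)=\mathbb 1\{q_0^{\otimes(|w|+1)}(we)>\pi^{\otimes(|w|+1)}(we)\}.$$

Let $\zeta\to0$. Induction on $|w|$ in the balance equations gives $d(w)=O(\zeta^{n+1-|w|})$, so $d(o,e_0)\to\pi(e_0)$. The stationary flow into $w$ from $(o,e_0)$ is $(1+o(1))\pi(e_0)\zeta^{n+1-|w|}$. All other flow into $w$ is $O(\zeta^{n+2-|w|})$. By (8), $d(\cdot|w)\to q_0$ for every word.

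In the limit, the hub is absorbing in both (3) and (4). At the empty word we obtain
$$\mathbf v^\star-\bar{\mathbf v}\ \longrightarrow\ \sum_{k=0}^n\gamma^k\,\mathrm{TV}\big(q_0^{\otimes(k+1)},\pi^{\otimes(k+1)}\big)\ \ge\ \sum_{k=0}^n\gamma^k(1-\varrho^{k+1}).$$
Let $n\to\infty$ and use (7). ∎

## 10 Proof of Theorem 2

We work with the recursion (6). Write $I_j=[n_j,n_{j+1})$, so that $j\le t_{n_j}<j+1$, and put
$$D_j=\max_z\max_{J\subseteq I_j}\Big|\sum_{k\in J}\alpha_k\big(\mathbb 1\{Z_k=z\}-\nu(z)\big)\Big|.$$

### 10.1 Reduction to weighted sums

**Lemma 1.** Under Assumption 2, the following hold on every sample path.

(i) For $J\subseteq I_j$,
$$\Big\|\sum_{k\in J}\alpha_kF(x^\star,Z_k)\Big\|\le(2+2L)\max_{n_j\le n\le n_{j+1}}\|x_n-x^\star\|.$$

(ii) If $\alpha_k\le\bar\alpha$ eventually and $\limsup_k\|x_k-x^\star\|\le U<\infty$, then $\Lambda\le C(1+U)\limsup_jD_j/\varepsilon_j$.

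(iii) If $\alpha_k\le\bar\alpha$ eventually and $D_j\to0$, then $x_k\to x^\star$.

*Proof.* For (i), sum (6) over $J$ and use the Lipschitz bound and $T_j<2$.

For the other parts, put $\Delta_j=\|x_{n_j}-x^\star\|$. Since $\|F(x,z)\|\le C(1+\|x-x^\star\|)$ and $T_j<2$, the discrete Grönwall inequality gives
$$\max_{k\in I_j,\,z}\|F(x_k,z)\|+\sum_{k\in I_j}\|x_{k+1}-x_k\|\le C(1+\Delta_j).$$
For $n_j\le n\le n_{j+1}$, let
$$M_n=\sum_z\sum_{k=n_j}^{n-1}\alpha_k\big(\mathbb 1\{Z_k=z\}-\nu(z)\big)F(x_k,z).$$
Summation by parts gives $\|M_n\|\le CD_j(1+\Delta_j)$.

The sequence $y_n=x_n-M_n$ satisfies $y_{n+1}=y_n+\alpha_n\bar F(x_n)$. For large $j$, Assumption 2 thus gives
$$\|y_{n+1}-x^\star\|\le(1-\kappa\alpha_n)\|y_n-x^\star\|+L\alpha_n\|M_n\|.$$
Consequently, for $n_j\le n\le n_{j+1}$,
$$\|x_n-x^\star\|\le e^{-\kappa(t_n-t_{n_j})}\Delta_j+CD_j(1+\Delta_j). \tag{9}$$

For (ii), choose $j_0$ so that (9), $\Delta_i\le U+1$ and $\varepsilon_i\le e^{\kappa(j-i)/2}\varepsilon_j$ hold whenever $j_0\le i\le j$. Iterating (9) gives
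$$\Delta_j\le Ce^{-\kappa(j-j_0)}\Delta_{j_0}+C(1+U)\sum_{i=j_0}^{j-1}e^{-\kappa(j-i)}D_i.$$
The first term is $o(\varepsilon_j)$. The second is at most $C(1+U)\varepsilon_j\sup_{i\ge j_0}D_i/\varepsilon_i$. Apply (9) inside each block and let $j_0\to\infty$.

For (iii), we eventually have $e^{-\kappa T_j}+CD_j\le e^{-\kappa T_j+\kappa/2}$. Iterating (9) then gives
$$\Delta_j\le Ce^{-\kappa(j-j_0)/2}\Delta_{j_0}+C\sum_{i=j_0}^{j-1}e^{-\kappa(j-i)/2}D_i\to0.$$
A further use of (9) finishes the proof. ∎

In the next two lemmas we may take $Z$ stationary and indexed by $\mathbb Z$. Indeed, their conclusions are tail events, and an almost sure event remains almost sure after conditioning on any value of $Z_n$. The conclusions therefore hold for any chain that eventually enters $\mathcal Z$.

### 10.2 Upper deviations

**Lemma 2.** Almost surely, $\limsup_jD_j/\varepsilon_j\le C\Theta+B_\tau$.

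*Proof.* First let $f$ satisfy $\|K^mf\|_\infty\le C\lambda^m$ with $\lambda<1$. We claim that, for deterministic weights $a$ on $I_j$ and $u\ge0$,
$$\Pr\Big[\max_{J\subseteq I_j}\Big|\sum_{k\in J}a_kf(Z_k)\Big|>C\|a\|_2\sqrt{1+u}\Big]\le2e^{-u}. \tag{10}$$
Use the standard decomposition
$$f(Z_k)=\sum_{m\ge0}\xi_{k,m},\qquad \xi_{k,m}=K^mf(Z_{k-m})-K^{m+1}f(Z_{k-m-1}).$$
For fixed $m$, these are martingale differences in $k$, bounded by $C\lambda^m$. By the maximal Azuma inequality, their weighted partial sums exceed $C\lambda^m\|a\|_2\sqrt{2(m+1+u)}$ in absolute value with probability at most $2e^{-m-1-u}$. Summing over $m$ proves (10).

Now fix $z$, let $\mathcal Z'$ be its cyclic class, and write
$$\mathbb 1_{\{z\}}-\nu(z)=f+\tau\nu(z)\Big(\mathbb 1_{\mathcal Z'}-\frac1\tau\Big),\qquad f=\mathbb 1_{\{z\}}-\tau\nu(z)\mathbb 1_{\mathcal Z'}.$$
The chain is in $\mathcal Z'$ exactly along one residue class of times, and $\tau\nu(z)\le1$. So the second term contributes at most $b_j(\tau)$ to $D_j$. The function $f$ satisfies $|f|\le1$ and has mean zero on each cyclic class. Hence $K^mf$ decays geometrically.

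Assume $\Theta<\infty$ and take $c>\Theta$. Put $x=c\varepsilon_j$ and $W=W_j(x)$. For large $j$ we have $W\ge1$. If $x\ge T_j$, every sum $\sum_J\alpha_kf(Z_k)$ has absolute value at most $x$.

Otherwise choose $\theta>0$ so that $u_k=\min\{1,\theta\alpha_k\}$ satisfies $\sum_{I_j}\alpha_ku_k=x$. Then $W\le\sum u_k^2\le\theta x$. Therefore, within the block,
$$\sum_{\theta\alpha_k\ge1}\alpha_k\le x,\qquad \sum_{\theta\alpha_k<1}\alpha_k^2\le\frac x\theta\le\frac{x^2}{W}.$$
Bound the first group of steps by its mass, and apply (10) with $u=W$ to the second. A union bound over $z$ gives
$$\Pr[D_j>Cc\varepsilon_j+b_j(\tau)]\le2|\mathcal Z|e^{-W_j(c\varepsilon_j)}.$$
Apply Borel–Cantelli and let $c\downarrow\Theta$ along a sequence. ∎

### 10.3 Lower deviations

A change of measure at one time affects $f(Z_k)$ at later times, possibly with either sign. We therefore smooth the minimizer in $W_j$ until only the sum of these effects matters. That sum is the asymptotic variance, which is positive.

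**Lemma 3.** Let $\tau=1$ and $\nu(f)=0$, and suppose that $f$ has nonzero sum along some closed path. Put $X_j=\sum_{k\in I_j}\alpha_kf(Z_k)$. There is $c_0>0$, depending only on $K$ and $f$, such that the stationary chain satisfies
$$\Pr[X_j\ge c_0x]\ge c_0e^{-W_j(x)}\qquad\text{for all } j \text{ and } x>0. \tag{11}$$
Moreover, $\limsup_jX_j/\varepsilon_j\ge c_0\Theta$ almost surely whenever $\Theta>0$.

*Proof.* **Step 1: the variance.** Choose $\lambda\in(0,1)$ with $\|K^m(z,\cdot)-\nu\|_1\le C\lambda^m$ for all $z,m$. Define
$$g=\sum_{m\ge0}K^mf,\qquad \eta(z,z')=g(z')-Kg(z),\qquad V=\mathbb E\,\eta(Z_0,Z_1)^2.$$
If $V=0$, then $f(z)=g(z)-g(z')$ on every possible transition, and all closed-path sums vanish. Hence $V>0$.

Put $\psi_m(z)=\sum_{z'}K(z,z')\eta(z,z')K^mf(z')$. Since $\eta$ has conditional mean zero,
$$\|\psi_m\|_\infty\le C\lambda^m,\qquad \sum_{m\ge0}\nu(\psi_m)=\mathbb E[\eta(Z_0,Z_1)g(Z_1)]=V. \tag{12}$$

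**Step 2: smoothing.** We may assume $W=W_j(x)<\infty$. Let $u$ be a minimizer and set $\tilde u_k=\max\{u_k,\alpha_k/\sigma_j\}\in[0,1]$. Then
$$\sum_{k\in I_j}\tilde u_k^2\le W+1,\qquad y:=\sum_{k\in I_j}\alpha_k\tilde u_k\ge\max\{x,\sigma_j\}.$$
Let $\theta\in(0,1)$ be small, depending only on $K$ and $f$. For $i\in\mathbb Z$ put
$$w_i=\theta\max_{k\in I_j}\tilde u_ke^{-\theta|i-k|}.$$
Then $w_k\ge\theta\tilde u_k$ on $I_j$. Using $\sum_{l\in\mathbb Z}e^{-2\theta|l|}\le2/\theta$, we also have
$$0<w_i\le\theta,\qquad e^{-\theta m}\le\frac{w_{i-m}}{w_i}\le e^{\theta m},\qquad \sum_iw_i^2\le2\theta(W+1). \tag{13}$$

**Step 3: the tilted mean.** Require $\theta\|\eta\|_\infty\le1$. For an integer $N<n_j$, consider the density
$$\mathcal L=\prod_{i=N+1}^{n_{j+1}}\big(1+w_i\eta(Z_{i-1},Z_i)\big).$$
Under this density, $Z_N\sim\nu$ and the subsequent kernels are $K_i(z,z')=K(z,z')(1+w_i\eta(z,z'))$. The law $\nu_k$ of $Z_k$ satisfies
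$$\nu_k-\nu=\sum_{i=N+1}^k\nu_{i-1}(K_i-K)K^{k-i}. \tag{14}$$
Each $\nu_{i-1}(K_i-K)$ has total mass zero and $\ell_1$ norm at most $C\theta$. Hence $\|\nu_k-\nu\|_1\le C\theta$.

Applying (14) to $f$ gives
$$\nu_k(f)=\sum_{m=0}^{k-N-1}w_{k-m}\,\nu_{k-m-1}(\psi_m).$$
By (12) and (13),
$$\Big|\frac{\nu_k(f)}{w_k}-V\Big|\le C\sum_{m\ge0}\lambda^m\big(e^{\theta m}-1+\theta\big)+C\lambda^{k-N}.$$
The series tends to zero with $\theta$. For small $\theta$, and $N$ far enough to the left, the right side is at most $V/2$ throughout $I_j$. Since the step sizes are nonnegative,
$$\mathbb E[X_j\mathcal L]\ge\frac V2\sum_{k\in I_j}\alpha_kw_k\ge2c_1y,\qquad c_1=\frac{V\theta}4. \tag{15}$$

**Step 4: removing the tilt.** The conditional fourth moment of the $i$-th factor of $\mathcal L$ is at most $1+Cw_i^2$. By (13), for small $\theta$,
$$\mathbb E\mathcal L^4\le e^{2C\theta(W+1)}\le e^{W+1}.$$
Integrating (10) gives $\|X_j\|_{L^4}\le C\sigma_j\le Cy$. Now (15), $\mathbb E\mathcal L=1$ and Hölder's inequality give
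$$c_1y\le\mathbb E\big[X_j\mathcal L\,\mathbb 1\{X_j\ge c_1y\}\big]\le Cy\,e^{(W+1)/4}\Pr[X_j\ge c_1y]^{1/2}.$$
As $y\ge x$, this proves (11).

**Step 5: infinitely many deviations.** Let $0<c<\Theta$ and $G_j=\{X_j\ge c_0c\varepsilon_j\}$. By (11), $\sum_j\Pr[G_j]=\infty$. Choose $m_0$ so that $K^m(z,z')\ge\nu(z')/2$ for all $z,z'$ and $m\ge m_0$.

The series diverges along some residue class of $j$ modulo $m_0$. Successive blocks in that class are at least $m_0$ time steps apart, because all blocks are nonempty. Given the earlier blocks in the class, $G_j$ therefore has probability at least $\Pr[G_j]/2$. By the conditional Borel–Cantelli lemma, infinitely many $G_j$ occur almost surely. Let $c\uparrow\Theta$ along a sequence. ∎

### 10.4 Parts (a) and (b)

After entry into $\mathcal C$, the chain $Z_k=(Y_k,Y_{k+1})$ is irreducible on the possible transitions of $\mathcal C$ and has period $\tau$. On $\mathcal S_{\mathcal C}$, the update (5) has the form (6) with $L=2$ and
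$$\bar F(\mathbf v)(s)=d(s)\big(\mathbf r^\star+\gamma\mathbf P^\star\mathbf v-\mathbf v\big)(s).$$
Assumption 2 holds with $x^\star=\mathbf v^\star$, $\bar\alpha=1$ and $\kappa=(1-\gamma)\min_{s\in\mathcal S_{\mathcal C}}d(s)$.

By induction, every entry of $\mathbf v_k$ is bounded in absolute value by $\max\{\max_s|\mathbf v_0(s)|,\max|r|/(1-\gamma)\}$. Lemmas 1(ii) and 2 now give (a).

The upper bound in (b) follows because $B_1=0$. For the lower bound, apply Lemma 3 to $f=F(\mathbf v^\star,\cdot)(s)$, with $s$ as in Definition 2. Then use Lemma 1(i) and $\varepsilon_{j+1}/\varepsilon_j\to1$.

### 10.5 Part (c)

Consider the graph on $\{1,2,3\}\times\mathbb Z_\tau$ in which $(i,a)$ and $(l,b)$ are adjacent when $i\ne l$. Let $E_k$ be the directed edge traversed at time $k$ by simple random walk. This chain is irreducible with uniform stationary law. It is aperiodic because it has closed paths of lengths two and three.

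Take $\mathcal S=\mathbb Z_\tau^3$. In regime $e=((i,a),(l,b))$, set
$$s'_l=s_i+a+1-b,$$
and draw the other two coordinates of $s'$ independently and uniformly. Since $s'_i$ is uniform, every row of $\mathbf P_e^2$ is uniform. So Assumption 1 holds.

The phase $\phi(s,e)=s_i+a$ satisfies $\phi(Y_{k+1})=\phi(Y_k)+1$. For large $n$, the regime $E_n$ can take any value, and the two coordinates of $S_n$ not fixed by the phase are freshly drawn. Thus every pair of phase $\phi(Y_0)+n$ is reachable in $n$ steps. The joint chain is therefore irreducible with period $\tau$. Each $\mathbf P_e$ is doubly stochastic, so $d$ is uniform.

Let $r_e(s)=\mathbb 1\{\phi(s,e)=0\}-1/\tau$. For fixed $s$ and uniform $e$, the phase is uniform. Hence (2), (3) and (4) all vanish.

The $\tau^3$ coordinates of $F(0,Z_k)$ sum to
$$R_k=\mathbb 1\{k\equiv-\phi(Y_0)\bmod\tau\}-1/\tau.$$
By Lemma 1(i), $|\sum_J\alpha_kR_k|\le6\tau^3\max_{n_j\le n\le n_{j+1}}\|\mathbf v_n\|$ for $J\subseteq I_j$. Some fixed residue attains the upper limit defining $B_\tau$. It equals $-\phi(Y_0)$ with probability $1/\tau$, which proves (c). ∎

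## 11 Proof of Corollary 1

Take $\varepsilon_j\equiv1$. We first show that (C2) is equivalent to $\Theta=0$.

For $c\le1$, setting $u_k=\sqrt c$ on the steps counted by $N_j(c)$ gives $W_j(c^{3/2})\le cN_j(c)$. Since $cN_j(c)$ is nondecreasing in $c$, $\Theta=0$ implies (C2).

Conversely, let $u$ attain $W_j(c)$. Since $T_j<2$, the indices with $u_k\ge c/4$ carry mass at least $c/2$. Hence $W_j(c)\ge(c^2/16)N_j(c/2)$, so (C2) implies $\Theta=0$.

Condition (C3) says that every $B_\tau$ vanishes. Sufficiency and the statements about aperiodic classes now follow from Theorem 2(a) and (b).

For necessity we use models satisfying Assumption 1. With one state, zero reward, $\gamma=1/2$ and $\mathbf v_0=1$, we have $\mathbf v_n=\prod_{k<n}(1-\alpha_k/2)$, which forces (C1). One state with two independent equiprobable regimes and rewards $\pm1$ gives a noisy aperiodic class, which forces (C2). Theorem 2(c) forces (C3). ∎

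## 12 Proof of Proposition 2

Divide time into consecutive intervals $J_m$. For $k\in J_m$, set $\alpha_k=1/(k+2)$ if $k\equiv m\bmod2$, and $\alpha_k=2^{-k-1}$ otherwise. End $J_m$ as soon as its mass reaches one. Then (1) holds and the masses tend to one.

In the model of Section 10.5 with $\tau=2$, we have $R_k=(-1)^kR_0$ and $|R_0|=1/2$. Given $Y_0,\dots,Y_k$, the state $S_{k+2}$ is uniform, because the label $b$ in $E_{k+1}$ is fresh and uniform. Separating even and odd indices gives martingales bounded in $L^2$. Thus, almost surely, the series
$$\sum_k\alpha_k\big(\mathbb 1\{S_{k+i}=s\}-1/8\big)$$
converges for every $s$ and $i\in\{0,1\}$.

Suppose that $\mathbf v_k\to\mathbf v_\infty$ on such a path. The change of $\sum_s\mathbf v_k(s)$ over $J_m$ must then tend to zero. By (5), this change equals
$$(-1)^mR_0-\frac{1-\gamma}8\sum_s\mathbf v_\infty(s)+o(1),$$
which has no limit. This is a contradiction. ∎

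## 13 Proofs of Theorems 3 and 4

**Theorem 4.** Condition (C2) gives $N_j(c)\ge2$ eventually for every $c$, so $\alpha_k\to0$. By Section 11 and Lemma 2 with $\varepsilon_j\equiv1$, we have $D_j\to0$ almost surely. Lemma 1(iii) gives convergence. Lemma 1(ii) with $U=0$, together with Lemma 2, gives the upper bound. Lemmas 1(i) and 3, applied to a coordinate of $F(x^\star,\cdot)$, give the lower bound. ∎

**Theorem 3.** Take $Z_k=(Y_k,A_k,Y_{k+1})$. The mean field is
$$\bar F(\mathbf Q)(s,a)=d(s)\mu(a|s)(\mathcal T\mathbf Q-\mathbf Q)(s,a),$$
where $\mathcal T$ is the Bellman optimality operator with fixed point $\mathbf Q^\star$. It is a $\gamma$-contraction. So Assumption 2 holds with $L=2$, $\bar\alpha=1$ and $\kappa=(1-\gamma)\min d(s)\mu(a|s)$. The iterates are bounded as before, and Sections 10.4 and 11 apply unchanged. The counterexamples are models with one action.

Now index the step sizes by visits, and assume (C1)–(C3). Condition on the history up to entry into $\mathcal C$ and fix a pair $(s,a)$ with $s\in\mathcal S_{\mathcal C}$. The values of $Z$ at its successive visits form an irreducible finite chain. Its stationary law is $\nu$ conditioned on that pair, and under this law $\delta$ has mean zero.

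Let $\delta_n$ be the value of $\delta$ at the $n$-th visit. By Theorem 4, the recursion $z_{n+1}=z_n+\alpha_n(\delta_n-z_n)$ tends to zero almost surely. If the $n$-th visit occurs at time $k_n$, then $\beta_n=\mathbf Q_{k_n}(s,a)-\mathbf Q^\star(s,a)-z_n$ obeys the usual comparison inequality
$$|\beta_{n+1}|\le(1-\alpha_n)|\beta_n|+\alpha_n\gamma\|\mathbf Q_{k_n}-\mathbf Q^\star\|.$$
Let $U=\limsup_k\|\mathbf Q_k-\mathbf Q^\star\|$, which is finite. By (C1), $\limsup_n|\beta_n|\le\gamma U$. Maximizing over pairs gives $U\le\gamma U$, so $U=0$.

For necessity, use models with one state and one action, where the visit count equals time. Section 11 gives (C1) and (C2). For (C3), let $E_k$ cycle through $\mathbb Z_\tau$ with reward $\mathbb 1\{e=0\}-1/\tau$, and apply Lemma 1(i) for each initial regime. ∎
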